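# Two-sided error bounds and linear convergence of bundle methods for convex piecewise polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a convex function on a polytope that is a polynomial on each of finitely many polyhedral pieces. We show that Kelley's method and the level method, with all cuts kept, close the gap between their upper and lower bounds at a linear rate. The rate depends only on the dimension, the degree, the number of faces of the pieces and the level parameter; no growth condition is assumed. We also show that $f-\min f$ lies between two constant multiples of a sum of powers of distances to nested polytopes. For a finite maximum of such functions, this two-sided error bound is necessary and sufficient for every sequence that respects its earlier cuts to converge linearly in best value. When the bound fails, some such sequence converges only at a polynomial rate.

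**Keywords** Error bound · Piecewise polynomial · Bundle method · Cutting plane method · Linear convergence

**Mathematics Subject Classification** 90C25 · 90C31 · 65K05

## 1 Introduction

Let $f$ be a continuous convex function on a polytope $X\subseteq\mathbb R^n$, with minimum value $f^*$ and set of minimizers $S$. A *cut* of $f$ at $x\in X$ is an affine function $\ell$ with $\ell\le f$ on $X$ and $\ell(x)=f(x)$. A bundle method collects cuts $\ell_1,\dots,\ell_k$ at points $x_1,\dots,x_k$ and forms

$$m_k:=\max_{i\le k}\ell_i,\qquad l_k:=\min_X m_k,\qquad u_k:=\min_{i\le k}f(x_i).$$

Since $l_k\le f^*\le u_k$, the gap $u_k-l_k$ is a computable error estimate. Kelley's method [7] and the level method [8] both choose a point $x_{k+1}\in X$ with

$$m_k(x_{k+1})\le l_k+\lambda(u_k-l_k),\tag{1.1}$$

where $\lambda=0$ for the former and $\lambda\in(0,1)$ for the latter. We ask when such methods converge linearly, and which error bound decides this.

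A Hölder-type error bound is an inequality $\operatorname{dist}(x,S)\le\tau(f(x)-f^*)^\delta$. On sublevel sets, W. Li [10] proved it with $\delta=1/2$ for convex piecewise quadratic functions. G. Li [9] proved it with $\delta=((d-1)^n+1)^{-1}$ for convex functions made of convex polynomials of degree $d$ on polyhedral pieces. Building on Yang [15], Yi, Li and Pong [16] obtained the local exponents $1/d$ for one convex polynomial and $d^{-\min\{m,n\}}$ for a system of $m$ of them. The paper [9] ends by asking whether its results lead to effective global error estimates for algorithms such as the bundle method.

For general convex functions, the standard bound for the level method is $O(\epsilon^{-2})$ iterations [8], and Kelley's method can be very slow [5, Chap. XV], [12, Sect. 3.3]. The known rates for the proximal bundle method under a Hölder-type error bound with $\delta<1/2$ are sublinear [4]. Linear convergence of cutting planes under strong convexity goes back to Wolfe [14]. The work closest to ours is that of Zhang and Sra [17], who proved linear convergence of level-type methods for piecewise smooth functions with quadratic growth; see Lin and Zhang [11] for proximal bundle methods. The rate in [17] is dimension-free, but it depends on a condition number, and quadratic growth already fails for $x_1^4+x_2^2$.

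This paper answers the question of [9] for bundle methods that keep all cuts, applied to convex functions on polytopes. There are three results.

- If $f$ is a convex piecewise polynomial of degree at most $d$ whose pieces have $N$ faces in all, every method satisfying (1.1) has
$$u_k-l_k\le 4\,(\max_Xf-f^*)\,2^{-k/M}\quad\text{for }k\ge 2M,\qquad M:=N\Big(1+\frac{4d^2}{1-\lambda}\Big)^n.$$
No error bound constant, Lipschitz constant or condition number appears (Theorem 3.1). The exponential dependence on $n$ cannot be avoided (Example 3.1).
- For such $f$ there are polytopes $S_1\supseteq\dots\supseteq S_d=S$ for which $f-f^*$ is bounded *above and below* on $X$ by positive multiples of $\sum_j\operatorname{dist}(\cdot,S_j)^j$ (Theorem 3.2).
- For a finite maximum of convex piecewise polynomials, whose pieces may be curved, such a two-sided bound holds if and only if all bundle sequences (Definition 3.1) converge linearly in best value (Theorem 3.3). The Hölder exponent does not decide this (Example 3.2).

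The first result comes from Markov's inequality and a packing argument. Grouping iterates by pieces is also the starting point of [17]. Our use of norm equivalences for convex polynomials follows Bruna, Nagel and Wainger [3]. For a smooth convex function of finite type, a description of growth by a chain of subspaces is due to Schulz [13], and Theorem 3.2 is a nonsmooth, constrained counterpart of it.

Section 2 fixes notation and recalls three standard facts. Section 3 proves the results in the order above. Section 4 discusses their scope.

## 2 Preliminaries

We write $\operatorname{Pr}_Q$ for the Euclidean projection onto a closed convex set $Q$, $\operatorname{ri}Q$ for its relative interior, and $f'(x;u)$ for the one-sided directional derivative. If $Q$ is a polyhedron and $z\in Q$, its tangent cone is denoted by $T_Q(z)$. For $x$ near $z$,

$$\operatorname{dist}(x,Q)=\operatorname{dist}(x-z,T_Q(z)).\tag{2.1}$$

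The notation $A\lesssim B$ means $A\le cB$ with $c$ independent of the points considered, and $A\asymp B$ means $A\lesssim B\lesssim A$. We put $V:=\max_Xf-f^*$ and assume $V>0$.

**Definition 2.1** A convex function $f:X\to\mathbb R$ is a *convex piecewise polynomial* of degree at most $d$, where $d\ge1$, if $X$ is a finite union of polytopes, called pieces, on each of which $f$ agrees with a polynomial of degree at most $d$.

The polynomials need not be convex outside their pieces. Such a function is Lipschitz on $X$, so it has a cut at every point. The class contains the restrictions to $X$ of the convex functions treated in [9, Corollary 3.6].

In the first lemma, part (1) is Markov's inequality [2, Sect. 5.1], and part (2) is the equivalence of norms on a finite-dimensional space. The second lemma is Hoffman's bound [6]. The third follows from the curve selection lemma and Puiseux expansion [1].

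**Lemma 2.1** *Let $\phi$ be a univariate polynomial of degree at most $d$.*

(1) *If $\phi([0,1])$ lies in an interval of length $H$, then $|\phi'|\le d^2H$ on $[0,1]$.*

(2) *There is $c_d\ge1$, depending only on $d$, such that $\max_{[0,2]}|\phi|$ and the absolute values of the coefficients of $\phi$ are at most $c_d$ times each of*
$$\max_{[0,1]}|\phi|,\qquad\max_{[1,2]}|\phi|,\qquad\int_0^1s|\phi(s)|\,ds.$$

**Lemma 2.2** *Let $P$ be a polyhedral cone, let $\sigma_1,\dots,\sigma_m$ be linear functions, and let $F=\{x\in P:\sigma_i(x)\le0\text{ for all }i\}$. Then $\operatorname{dist}(x,F)\lesssim\max_i[\sigma_i(x)]_+$ for $x\in P$.*

**Lemma 2.3** *Let $\Gamma\subseteq(0,\infty)^2$ be semialgebraic, with the origin in its closure. Then there are $\kappa,\beta>0$ such that, for all small $w>0$, $\Gamma$ contains a point $(w,\eta(w))$, where $\eta(w)=(\kappa+o(1))w^\beta$ as $w\to0$.*

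## 3 Error bounds and linear convergence

We start with the two notions that this section connects.

**Definition 3.1** Let $\lambda\in[0,1)$. A finite or infinite sequence of points $x_k\in X$, with cuts $\ell_k$ at $x_k$, is a *$\lambda$-bundle sequence* if
$$\ell_i(x_j)\le f^*+\lambda\big(f(x_i)-f^*\big)\quad\text{for all }i<j.$$

Every sequence satisfying (1.1) is of this kind. Conversely, every $0$-bundle sequence occurs in a run of Kelley's method for $f(x)+z$ on $X\times[0,1]$. Indeed, start at $(a,1)$, where $a\in S$, with the cut $f^*+z$. The points $(x_k,0)$, with cuts $\ell_k(x)+z$, then minimize the successive models.

**Definition 3.2** The function $f$ has a *two-sided polyhedral error bound* (of order $q$) if there are polytopes $X\supseteq S_1\supseteq\dots\supseteq S_q=S$ and $\tau\ge1$ such that

$$\tau^{-1}\sum_{j=1}^q\operatorname{dist}(x,S_j)^j\le f(x)-f^*\le\tau\sum_{j=1}^q\operatorname{dist}(x,S_j)^j\quad\text{for all }x\in X.\tag{3.1}$$

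### 3.1 Linear convergence for convex piecewise polynomials

The following packing lemma is affine invariant, which is why no condition number will appear.

**Lemma 3.1** *Let $A,\delta>0$, and let $x_1,\dots,x_r,g_1,\dots,g_r\in\mathbb R^n$ satisfy*
$$|\langle g_i,x_j-x_i\rangle|\le A\ \text{ for all }i,j,\qquad\langle g_i,x_i-x_j\rangle\ge\delta\ \text{ for }i<j.$$
*Then $r\le(1+2A/\delta)^n$.*

*Proof* Let $K$ be the convex hull of the $x_i$, and let $0<\rho<\delta/(2A)$. For $y,y'\in K$ we have $\langle g_i,y'-y\rangle\le2A$. If $x_i+\rho y=x_j+\rho y'$ with $i<j$, then $\langle g_i,x_i-x_j\rangle\le2A\rho<\delta$, which is impossible. So the sets $x_i+\rho K$ are disjoint subsets of $(1+\rho)K$. Comparing volumes in the dimension of $K$ gives $r\le(1+1/\rho)^n$. Now let $\rho\to\delta/(2A)$. □

In this subsection $f$ is a convex piecewise polynomial of degree at most $d$, and $N$ is the total number of nonempty faces of its pieces. If each cut is the linearization of the polynomial of a piece containing the point, $N$ may instead be taken to be the number of pieces. Put

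$$M_\lambda:=N\Big(1+\frac{4d^2}{1-\lambda}\Big)^n.$$

**Proposition 3.1** *Let $b\le f^*$, $h>0$ and $\lambda\in[0,1)$. Suppose that $x_1,\dots,x_r\in X$ and their cuts satisfy*
$$h\le f(x_i)-b\le2h\ \text{ for all }i,\qquad\ell_i(x_j)\le b+\lambda(f(x_i)-b)\ \text{ for }i<j.$$
*Then $r\le M_\lambda$.*

*Proof* Let $g_i$ be the gradient of $\ell_i$. Assign each $x_i$ to a face $G$ of a piece with $x_i\in\operatorname{ri}G$. Suppose that $x_i$ and $x_j$ are assigned to the same face. Then $\phi(t):=f(x_i+t(x_j-x_i))$ is a polynomial on a neighbourhood of $[0,1]$. The cut $\ell_i$ supports it at the interior point $t=0$, so
$$\phi'(0)=\langle g_i,x_j-x_i\rangle.$$
If the cuts are linearizations of pieces, assign each point to its piece, and the same identity holds.

By convexity and $f\ge b$, we have $\phi([0,1])\subseteq[b,b+2h]$. Lemma 2.1(1) gives
$$|\langle g_i,x_j-x_i\rangle|\le2d^2h.\tag{3.2}$$
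For $i<j$ we also have $\langle g_i,x_i-x_j\rangle=f(x_i)-\ell_i(x_j)\ge(1-\lambda)h$. Apply Lemma 3.1 to each of the $N$ groups. □

**Theorem 3.1** *Let $f$ be a convex piecewise polynomial of degree at most $d$ on the polytope $X$, and let $\lambda\in[0,1)$.*

(1) *For $0<\epsilon<V$, every $\lambda$-bundle sequence has at most $M_\lambda\lceil\log_2(V/\epsilon)\rceil$ terms with $f(x_k)-f^*>\epsilon$.*

(2) *If (1.1) holds at every step, then $u_k-l_k\le4V\,2^{-k/M_\lambda}$ for all $k\ge2M_\lambda$.*

*Proof* For (1), cover $[\epsilon,V]$ by $\lceil\log_2(V/\epsilon)\rceil$ intervals $[h,2h]$ and use Proposition 3.1 with $b=f^*$.

For (2), assume $\Delta:=u_k-l_k>0$. If $i<j\le k$, then
$$\ell_i(x_j)\le(1-\lambda)l_{j-1}+\lambda u_{j-1}\le(1-\lambda)l_k+\lambda f(x_i).$$
The numbers $f(x_i)-l_k$, $i\le k$, lie in $[\Delta,V+\Delta]$. Proposition 3.1 with $b=l_k$ therefore gives $k\le M_\lambda(1+\log_2(1+V/\Delta))$. For $k\ge2M_\lambda$ it follows that $V/\Delta\ge2^{k/M_\lambda-1}-1\ge2^{k/M_\lambda-2}$. □

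Our first corollary concerns the proximal bundle method. It allows any rule for moving the centre.

**Corollary 3.1** *Let $f$ be as in Theorem 3.1, let $R$ be the diameter of $X$, and let*
$$x_{k+1}=\operatorname*{argmin}_{x\in X}\Big\{m_k(x)+\frac{\|x-y_k\|^2}{2t_k}\Big\},\qquad y_k\in X,\ t_k>0.$$
*If $0<\epsilon<V$ and $t_k\ge R^2/\epsilon$ for all $k\ge k_0$, then at most $k_0+M_{1/2}\lceil\log_2(V/\epsilon)\rceil$ iterates have $f(x_k)-f^*>\epsilon$. In particular, $u_k\to f^*$ linearly if $t_k$ grows geometrically.*

*Proof* Comparison with a point of $S$ gives $m_k(x_{k+1})\le f^*+\epsilon/2$ for $k\ge k_0$. So the iterates with $k>k_0$ and $f(x_k)-f^*>\epsilon$ form a $\frac12$-bundle sequence. □

The second concerns Benders decomposition, where the objective need not be piecewise polynomial.

**Corollary 3.2** *Let $F$ be a convex piecewise polynomial of degree at most $d$ on a polytope $Z\subseteq\mathbb R^n\times\mathbb R^{n'}$, whose pieces have $N$ nonempty faces in all. Let $X$ be the projection of $Z$ to $\mathbb R^n$, and let $f(x)=\min\{F(x,y):(x,y)\in Z\}$. Then both conclusions of Theorem 3.1 hold for $f$, with the exponent $n$, not $n+n'$, in $M_\lambda$.*

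*Proof* Choose $y_i$ with $F(x_i,y_i)=f(x_i)$. Then $(x,y)\mapsto\ell_i(x)$ is a cut of $F$ at $(x_i,y_i)$. Grouping these lifted points by faces gives (3.2) as before, and Lemma 3.1 is applied in $\mathbb R^n$. □

The next example shows that a factor of the form $Nd^{\,\Omega(n)}$ is needed in Theorem 3.1. Its use of separated directions follows the example in [12, Sect. 3.3].

*Example 3.1* Let $n\ge4$, let $d\ge6$ be even, and let $Y\subseteq\mathbb R^2$ be a convex polygon with $q$ sides. On a large box in $\mathbb R^{n-2}\times\mathbb R^2$, the function
$$f(x,y)=\|x\|^d+\operatorname{dist}(y,Y)^2$$
is convex and differentiable, with $2q+1$ polynomial pieces and $f^*=0$. Let $b_s$ and $a_s$ be the midpoint and outer unit normal of side $s$.

Let $\mathcal E$ be a maximal set of unit vectors in $\mathbb R^{n-2}$ with mutual distances at least $2/\sqrt d$. Comparing surface areas gives $|\mathcal E|\ge(d/4)^{(n-3)/2}$. Fix a small $\eta_0>0$, and put $\eta_r=2^{-r}\eta_0$ and $\rho_r=\eta_r^{2/d}$. List the points
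$$(\rho_re,\ b_s+\eta_ra_s),\qquad e\in\mathcal E,\quad1\le s\le q,\quad r\ge0,$$
in order of increasing $r$. At such a point $f=2\eta_r^2$, and the linearization is
$$\ell(x,y)=\eta_r^2\Big(1-d+\frac{d\langle e,x\rangle}{\rho_r}\Big)+\eta_r\big(2\langle a_s,y-b_s\rangle-\eta_r\big).$$

At a later point, with labels $(e',s',r')$, each of the two terms is at most $\eta_r^2$. If $s'\ne s$, the second is at most $-\eta_r^2$, since $\eta_0$ is small. If $r'=r$ and $e'\ne e$, the first is at most $-\eta_r^2$. If $r'>r$, both are nonpositive, because $4^{-1/d}\le1-1/d$. So this is a $0$-bundle sequence, and it spends at least $q(d/4)^{(n-3)/2}$ steps on each reduction of $f$ by a factor of four.

### 3.2 Two-sided error bound for convex piecewise polynomials

We first prove the error bound near one minimizer, where the pieces look like cones.

**Proposition 3.2** *Let $C$ be a polyhedral cone. Let $p$ be a nonnegative convex function defined near $0$ in $C$, with $p(0)=0$. Suppose that $C$ is a finite union of polyhedral cones $P$, on each of which $p$ agrees near $0$ with a polynomial of degree at most $d$. Then the sets*
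$$C_j:=\{u\in C:\ p(tu)=o(t^j)\text{ as }t\downarrow0\},\qquad j=0,\dots,d,$$
*are nested polyhedral cones, and $p(x)\asymp\sum_{j=1}^d\operatorname{dist}(x,C_j)^j$ for $x\in C$ near $0$.*

*Proof* On a given cone $P$, write $p=p_1+\dots+p_d$ with $p_k$ homogeneous of degree $k$.

[Step 1: $C_j$ is polyhedral] Since $p$ is convex and nonnegative, $C_j$ is a convex cone. Also $C_j\cap P=\{u\in P:p_1(u)=\dots=p_j(u)=0\}$. A polynomial that vanishes on a convex cone vanishes on its span, so
$$C_j\cap P=P\cap\operatorname{span}(C_j\cap P).\tag{3.3}$$
Thus $C_j$ is convex and is a finite union of finitely generated cones. Hence it is polyhedral.

[Step 2: comparison of values] We claim that, for $1\le j\le d$,
$$p(y)\lesssim p(x)+\|x-y\|^j\quad\text{for }x,y\in C_{j-1}\text{ near }0.\tag{3.4}$$
The segment $[x,y]$ splits into a bounded number of segments, each lying in one cone $Q=P\cap C_{j-1}$. So we may assume $x,y\in Q$.

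On $Q$ we have $p(z)\lesssim\|z\|^j$. Since $0\le p(tz)\le p(z)$ for $t\in[0,1]$, Lemma 2.1(2) gives $p(2z)\le c_dp(z)$. By convexity,
$$p(z+z')\lesssim p(z)+p(z')\quad\text{for }z,z'\in Q\text{ near }0.$$
Fix $v\in\operatorname{ri}Q$ such that $Q$ contains the unit ball of $\operatorname{span}Q$ centred at $v$. Put $w=\|x-y\|v$. For $s\in[1,2]$, the vector $y-x+sw$ lies in $Q$ and has norm $\lesssim\|x-y\|$. Hence
$$0\le p(y+sw)\lesssim p(x)+\|x-y\|^j\quad\text{for }s\in[1,2].$$
The function $s\mapsto p(y+sw)$ is a polynomial on $[0,2]$. Lemma 2.1(2) extends the estimate to $s=0$, which is (3.4).

[Step 3: lower bound] We claim that, for $1\le j\le d$,
$$\operatorname{dist}(x,C_j)^j\lesssim p(x)\quad\text{for }x\in C_{j-1}\text{ near }0.\tag{3.5}$$
Let $x\in Q=P\cap C_{j-1}$. Put $Q'=P\cap C_j$, $E=\operatorname{span}Q'$, $y=\operatorname{Pr}_{Q'}(x)$ and $\delta=\|x-y\|$. By (3.3), $Q'=Q\cap E$. It suffices to show that $\delta^j\lesssim p(x)$.

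On $Q$, the form $p_j$ is the limit of $t^{-j}p(t\,\cdot)$ as $t\downarrow0$. So it is convex and nonnegative there, with zero set $Q'$. For $e\in Q'$ and $s\ge0$, convexity gives $0\le p_j(x+se)\le\frac12p_j(2x)$. This polynomial in $s$ is therefore constant. Hence $p_j(x+e)=p_j(x)$ for all $e\in Q'$, and so for all $e\in E$.

It follows that $p_j$ is positive at every nonzero point of the polyhedral cone $\operatorname{Pr}_{E^\perp}(Q)$. Homogeneity and Lemma 2.2 give
$$p_j(x-y)=p_j(\operatorname{Pr}_{E^\perp}x)\gtrsim\operatorname{dist}(x,E)^j\gtrsim\delta^j.$$

For $s\in(0,1]$, consider the polynomial $t\mapsto p(sy+ts(x-y))$. Its coefficient of $t^j$ is $s^jp_j(x-y)+O(\|y\|s^j\delta^j)$, which is $\gtrsim s^j\delta^j$ when $x$ is near $0$. Its values on $[0,1]$ lie between $0$ and $p(x)+p(sy)$. By Lemma 2.1(2),
$$s^j\delta^j\lesssim p(x)+p(sy).$$

Since $y\in C_j$, the polynomial $t\mapsto p(ty)$ has no terms of degree at most $j$, and its coefficients are at most $c_dp(y)$ in absolute value. With (3.4), this gives $p(sy)\lesssim s^{j+1}p(y)\lesssim s^{j+1}(p(x)+\delta^j)$. Thus
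$$s^j\delta^j\le A\big(p(x)+s^{j+1}\delta^j\big)$$
for some $A\ge1$ independent of $s$ and $x$. Taking $s=1/(2A)$ proves (3.5).

[Step 4: conclusion] Let $z_0=x\in C=C_0$, $z_j=\operatorname{Pr}_{C_j}(z_{j-1})$ and $\delta_j=\|z_j-z_{j-1}\|$. By (3.4) and (3.5), $p(z_{j-1})\asymp\delta_j^j+p(z_j)$. As $p(z_d)=0$, we get $p(x)\asymp\sum_j\delta_j^j$.

Projection onto a convex set containing $C_j$ does not increase the distance to $C_j$. Hence
$$\delta_j\le\operatorname{dist}(x,C_j)\le\delta_1+\dots+\delta_j.$$
Since $\delta_i^j\le\delta_i^i$ for $i\le j$ and $x$ near $0$, it follows that $\sum_j\delta_j^j\asymp\sum_j\operatorname{dist}(x,C_j)^j$. □

Convexity makes the cones at different minimizers fit together.

**Lemma 3.2** *Let $f$ be continuous and convex on $X$. Suppose that for every $a\in S$ there are polyhedral cones $T_X(a)\supseteq C_1(a)\supseteq\dots\supseteq C_d(a)$ and an open ball $U_a$ centred at $a$ such that*
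$$f(x)-f^*\asymp\sum_{j=1}^d\operatorname{dist}(x-a,C_j(a))^j\quad\text{for }x\in X\cap U_a.\tag{3.6}$$
*Then $f$ has a two-sided polyhedral error bound of order $d$.*

*Proof* Assume $f^*=0$, and put $Q_j(a)=a+C_j(a)$. By (3.6), $S\cap U_a\subseteq Q_d(a)$. As $S$ is convex, $S\subseteq Q_d(a)$. For $z\in S\cap U_a$ and $u\in T_X(z)$, (3.6) and (2.1) give
$$f(z+tu)=o(t^j)\iff u\in T_{Q_j(a)}(z).\tag{3.7}$$
Taking $a=z$ shows that the left side is equivalent to $u\in C_j(z)$.

Now let $a,z\in S$ be arbitrary and $u\in C_j(z)$. Fix $s\in(0,1]$ with $z':=a+s(z-a)\in U_a$. Then $f(z'+stu)\le sf(z+tu)=o(t^j)$. By (3.7), $u\in T_{Q_j(a)}(z')$. This tangent cone equals $T_{Q_j(a)}(z)$, because $Q_j(a)$ is a cone with apex $a$. Hence
$$C_j(z)\subseteq T_X(z)\cap T_{Q_j(a)}(z),$$
with equality when $z\in U_a$.

Choose a finite set $A\subseteq S$ whose balls cover $S$, and let $S_j=X\cap\bigcap_{a\in A}Q_j(a)$. Then $T_{S_j}(z)=C_j(z)$ for all $z\in S$. By (2.1) and (3.6), the inequalities (3.1) hold near every point of $S$. In particular, $S$ is open and closed in the convex set $S_d$, so $S_d=S$. Away from $S$, all terms of (3.1) are continuous and positive, and compactness finishes the proof. □

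**Theorem 3.2** *Every convex piecewise polynomial of degree at most $d$ on a polytope has a two-sided polyhedral error bound of order $d$.*

*Proof* For $a\in S$, the cone $T_X(a)$ is the union of the tangent cones of the pieces containing $a$. Apply Proposition 3.2 to $f(a+\cdot)-f^*$, and then Lemma 3.2. □

In particular, $\operatorname{dist}(x,S)^d\le\tau(f(x)-f^*)$ on $X$. With Theorem 3.1 this gives an estimate in distance.

**Corollary 3.3** *Under the assumptions of Theorem 3.1(2), let $\hat x_k$ be a best point among $x_1,\dots,x_k$, and let $\tau$ be the constant of Theorem 3.2. Then*
$$\operatorname{dist}(\hat x_k,S)\le\big(\tau(u_k-l_k)\big)^{1/d}\le(4\tau V)^{1/d}\,2^{-k/(dM_\lambda)}\quad\text{for }k\ge2M_\lambda.$$

### 3.3 A necessary and sufficient condition for linear convergence

Now let $f=\max_{1\le i\le m}f_i$, where each $f_i$ is a convex piecewise polynomial of degree at most $d$ on $X$. This class includes the residuals of convex polynomial systems.

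We need some notation at a minimizer $a\in S$. Translate so that $a=0$ and $f^*=0$. Discard the $f_i$ with $f_i(0)<0$, which play no role near $0$. The cone $T:=T_X(0)$ is a finite union of polyhedral cones, called *cells*, on each of which every $f_i$ is a polynomial near $0$. Put
$$\sigma_i:=f_i'(0;\cdot),\qquad r_i:=f_i-\sigma_i\ge0.$$
Each $\sigma_i$ is sublinear on $T$ and linear on every cell. On a cell, $r_i$ has no linear term. Splitting segments along cells gives
$$|r_i(x)-r_i(y)|=o(\|x-y\|)\quad\text{as }x,y\to0\text{ in }T.\tag{3.8}$$

The critical cone $C:=\{x\in T:\sigma_i(x)\le0\text{ for all }i\}$ is polyhedral. Lemma 2.2, applied on each cell, gives
$$\operatorname{dist}(x,C)\lesssim f(x)\quad\text{for }x\in T\text{ near }0.\tag{3.9}$$

Let $I_0$ be the set of indices with $\sigma_i\equiv0$ on $C$, let $I_1$ consist of the remaining indices, and put $p:=\sum_{i\in I_0}f_i$. On $C$ near $0$ we have $0\le p\le mf$, and $0\le f_i=r_i\le p$ for $i\in I_0$. So $p$ satisfies (3.8) on $C$. The local condition that we need is
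$$f(x)\lesssim p(x)\quad\text{for }x\in C\text{ near }0.\tag{3.10}$$

**Theorem 3.3** *Let $f$ be a finite maximum of convex piecewise polynomials on a polytope $X$. The following statements are equivalent.*

(1) *$f$ has a two-sided polyhedral error bound.*

(2) *Condition (3.10) holds at every minimizer.*

(3) *For each $\lambda\in[0,1)$ there is $M$ such that, for $0<\epsilon<V$, every $\lambda$-bundle sequence has at most $M\lceil\log_2(V/\epsilon)\rceil$ terms with $f(x_k)-f^*>\epsilon$.*

(4) *There is no infinite $0$-bundle sequence that satisfies $f(x_k)-f^*\ge ck^{-\gamma}$ for all $k$, with constants $c,\gamma>0$.*

*Proof* We first record how to move off the constraints in $I_1$. For each $i\in I_1$, choose a vector of $C$ on which $\sigma_i$ is negative. A multiple $v\in C$ of their sum has $\sigma_i(v)\le-2$ for all $i\in I_1$. (Take $v=0$ if $I_1=\emptyset$.)

Let $x\in C$ be near $0$, let $h=f(x)$, and let $0\le t\le h$. By sublinearity and (3.8),
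$$\sigma_i(x+tv)\le-2t\quad\text{and}\quad f_i(x+tv)\le h-t\qquad\text{for }i\in I_1.\tag{3.11}$$
Consequently, as $x\to0$,
$$f(x+hv)\le\max_{0\le t\le h}p(x+tv)\le p(x)+o(h).\tag{3.12}$$

[(1) ⇒ (2)] Let $\Phi=\sum_j\operatorname{dist}(\cdot,S_j)^j$. For $u\in C$ we have $f(tu)=o(t)$, so $u\in T_{S_1}(0)$. Thus the term with $j=1$ vanishes on $C$ near $0$, and $\Phi$ satisfies (3.8) on $C$. By (3.12),
$$h\lesssim\Phi(x)\le\Phi(x+hv)+o(h)\lesssim p(x)+o(h).$$
This gives (3.10).

[(2) ⇒ (1)] For $x\in T$ near $0$, put $z=\operatorname{Pr}_C(x)$. Lipschitz continuity and (3.9) give $f(x)\asymp\operatorname{dist}(x,C)+f(z)$. By (3.10) and Proposition 3.2,
$$f(z)\asymp p(z)\asymp\sum_{j=1}^d\operatorname{dist}(z,C_j)^j,$$
where $C_1=C$ because $p$ satisfies (3.8) on $C$. Since
$$\operatorname{dist}(z,C_j)\le\operatorname{dist}(x,C_j)\le\operatorname{dist}(x,C)+\operatorname{dist}(z,C_j),$$
we obtain (3.6). Now apply Lemma 3.2.

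[(2) ⇒ (3)] We first show that there is $K$ such that, for $x\in T$ near $0$,
$$f_i(x)=f(x)\ \Longrightarrow\ \sigma_i(x)\ge-Kf(x).\tag{3.13}$$
Let $h=f(x)=f_i(x)$, and let $P$ be a cell containing $x$. Let $y$ be the projection of $x$ onto $\{u\in P\cap C:\sigma_i(u)=0\}$, and let $z=\operatorname{Pr}_C(x)$.

We have $\sigma_l(x)\le h$ for all $l$, and $-\sigma_i(x)\le r_i(x)$. So Lemma 2.2 gives $\|x-y\|\lesssim h+r_i(x)$. By (3.9), $\|x-z\|\lesssim h$, and hence $p(z)\le mf(z)\lesssim h$. By (3.10),
$$r_i(y)=f_i(y)\le f(y)\lesssim p(y)\le p(z)+o(\|y-z\|).$$
With (3.8), this yields $r_i(x)\lesssim h+o(h+r_i(x))$. Hence $r_i(x)\lesssim h$, which proves (3.13).

Cover $S$ by finitely many open balls centred at minimizers, in each of which the description by cells and (3.13) are valid. Consider the terms of a $\lambda$-bundle sequence that lie in one ball and have $h\le f(x_k)\le2h$. Group them by a face of a cell containing $x_k$ in its relative interior, and by the set $J=\{i:f_i(x_k)=f(x_k)\}$.

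Let $x_k,x_l$ be in one group and $i\in J$. On the segment $[x_k,x_l]$, the function $\sigma_i$ is affine, so (3.13) and convexity give
$$-2Kh\le\sigma_i\le f_i\le2h.$$
By Lemma 2.1(1), $|f_i'(x_k;\pm(x_l-x_k))|\le A:=2(K+1)d^2h$. If $g_k$ is the gradient of $\ell_k$, then
$$\pm\langle g_k,x_l-x_k\rangle\le f'(x_k;\pm(x_l-x_k))=\max_{i\in J}f_i'(x_k;\pm(x_l-x_k))\le A.$$
Lemma 3.1 with $\delta=(1-\lambda)h$ bounds the size of each group independently of $h$. Summing over dyadic intervals gives the required count inside the balls.

Outside the balls, $f-f^*\ge h_0$ for some $h_0>0$. For two terms in the relative interior of the same face of $X$, we have $|\langle g_k,x_l-x_k\rangle|\le L\operatorname{diam}X$, where $L$ is a Lipschitz constant of $f$. Lemma 3.1 with $\delta=(1-\lambda)h_0$ bounds the number of these terms by a constant.

[(3) ⇒ (4)] A sequence as in (4) has at least a constant times $\epsilon^{-1/\gamma}$ terms with $f(x_k)-f^*>\epsilon$, for small $\epsilon$. This contradicts (3).

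[(4) ⇒ (2)] Suppose that (3.10) fails at the minimizer $0$. Then there is a sequence of points $x\to0$ in $C$ with $h=f(x)>0$ and $p(x)=o(h)$. By (3.12), there are positive numbers $\eta\to0$ such that $p(x+tv)\le\eta h$ for $0\le t\le h$, and $f(x+hv)\le\eta h$.

By continuity, we can choose $t\in[0,h]$ so that $z=x+tv$ has $f(z)=2\eta h$. Lipschitz continuity gives $t\gtrsim h$. Since $f(z)>p(z)$, we have $f(z)=f_i(z)$ for some $i\in I_1$. Pass to a subsequence on which $i$ is fixed. By (3.11), $r_i(z)\ge2t$. We have thus found points $z\to0$ with
$$0<f(z)=f_i(z)=o(r_i(z)).\tag{3.14}$$

Fix a small ball $U$ centred at $0$. For $z\in T\cap U$, the function $\phi_z(s):=f_i(sz)$ is a convex polynomial on $[0,2]$. Put
$$w(z):=\phi_z'(1)-\phi_z(1)=\int_0^1s\,\phi_z''(s)\,ds.$$
On each cell, $w$ is a polynomial vanishing at $0$. By Lemma 2.1(2),
$$0\le\phi_z''\le c_dw(z)\quad\text{on }[0,2].\tag{3.15}$$
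In particular, $r_i(z)=\int_0^1(1-s)\phi_z''(s)\,ds\le c_dw(z)$. So (3.14) shows that Lemma 2.3 applies to
$$\Gamma=\big\{\big(w(z),\,f(z)/w(z)\big):\ z\in T\cap U,\ f_i(z)=f(z)>0,\ w(z)>0\big\}.$$

Let $\kappa,\beta$ be given by that lemma. Choose $\alpha\ge1$ with $\alpha\beta>2$, and put $w_k=k^{-\alpha}$. For all large $k$ there is $x_k\in T\cap U$ with
$$w(x_k)=w_k,\qquad\tfrac12\kappa w_k^{1+\beta}\le f(x_k)=f_i(x_k)\le2\kappa w_k^{1+\beta}.$$
Let $\ell_k$ be a cut of $f_i$ at $x_k$. It is also a cut of $f$. The function $s\mapsto\ell_k(sx_k)$ is tangent to $\phi_{x_k}$ at $s=1$, so $\ell_k(0)=-w_k$.

For $j>k$ and $\theta\in(0,1]$, Taylor's formula and (3.15) give
$$\begin{aligned}(1+\theta)\ell_k(x_j)+\theta w_k&=\ell_k((1+\theta)x_j)\le\phi_{x_j}(1+\theta)\\&\le(1+\theta)f(x_j)+\theta w_j+c_d\theta^2w_j.\end{aligned}$$
Since $\alpha\ge1$, we have $w_k-w_j\ge w_k/(k+1)$. Taking $\theta=1/(2c_d(k+1))$, we obtain
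$$(1+\theta)\ell_k(x_j)\le4\kappa w_k^{1+\beta}-\frac{w_k}{4c_d(k+1)^2}.$$
The right side is negative for large $k$, because $\alpha\beta>2$. Hence a tail of $(x_k)$ is a $0$-bundle sequence, and $f(x_k)\ge\frac12\kappa k^{-\alpha(1+\beta)}$. This contradicts (4). □

For maxima of convex polynomials, strict complementarity is enough. Neither a unique solution nor a second-order condition is required.

**Corollary 3.4** *Let $f=\max_if_i$ on a polytope $X$, where the $f_i$ are convex polynomials. Suppose that there are $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $\sum_i\mu_if_i\ge f^*$ on $X$, such that $\mu_i>0$ for every nonaffine $f_i$ that equals $f^*$ at some minimizer. Then statements (1)–(4) of Theorem 3.3 hold.*

*Proof* Use the local notation at a minimizer. Every $f_i$ with $\mu_i>0$ vanishes at $0$, and $\sum_i\mu_i\sigma_i\ge0$ on $T$. So these indices belong to $I_0$. For $i\in I_1$, the function $f_i$ is therefore affine, and $f_i=\sigma_i\le0$ on $C$. Hence $f\le p$ on $C$ near $0$. □

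*Example 3.2* On $X=[-1,1]^2$, consider
$$g(x)=x_1^4+x_2^2,\qquad f(x)=\max\{x_2^2,\ x_1^2-x_2\}.$$
Both functions have the unique minimizer $0$, and for both the best Hölder exponent is $1/4$. By Theorem 3.1, every bundle sequence for $g$ converges linearly in best value. For $f$ we have $C=\{x:x_2\ge0\}$ and $p(x)=x_2^2$, while $f(x_1,0)=x_1^2$. So (3.10) fails, and some $0$-bundle sequence for $f$ converges only at a polynomial rate.

## 4 Conclusions and remarks

On a convex piecewise polynomial over a polytope, Kelley's method and the level method converge linearly, however degenerate the minimum is. Such a function also has a two-sided polyhedral error bound. Among finite maxima of these functions, that bound characterizes linear convergence, in best value, of all bundle sequences.

The results have three limits. All cuts are kept. The constant in Theorem 3.1 is exponential in the dimension, so the theorem explains the behaviour of classical methods and does not give a polynomial-time algorithm. The slow sequence in Theorem 3.3 makes unfavourable choices among the admissible points, and a particular selection rule may do better on the same function.

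Two questions remain for further work: whether the rate in Theorem 3.1 survives a simple rule for dropping cuts, and whether Theorem 3.3 extends to all Lipschitz semialgebraic convex functions.
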